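# From Commitment to Expiry: A Horizon Hierarchy for Persistent Context in Large-Vocabulary Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent context shows a stored prediction to a uniform diffusion denoiser for $H$ calls while the sampled state remains free to change. In a known two-bit example, a finite horizon lowers the total-variation error from $0.0314$ to $0.0305$. We ask how large this effect can be and which horizons can benefit. We assume exact leave-one-out heads, ancestral updates, and argmax labels stored at most once per position. For every fixed $k\ge1$, we construct laws on length-$L$ sequences, with vocabulary size polynomial in $L$, that COMMITTED with horizon $k$ samples with vanishing error in $2k+3$ calls on a tailored grid. With any shorter horizon, or with labels that never expire, $o(L)$ calls give error tending to one. This holds for every adaptive choice of grid, selected positions and top-$p$ thresholds. For polynomial vocabularies and fixed accuracy, the gap in calls is optimal up to a factor $O(\log^2L)$. We also determine exactly which sets of horizons can sample a sequence of laws in a bounded number of calls.

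## 1 Introduction

Uniform-state diffusion generates text by revising all positions in parallel (Sahoo et al., 2025). The COMMITTED sampler of Anonymous (2026) adds a cache to this process. A selected prediction replaces the sampled token in the next $H$ model inputs and then expires. Their Proposition 4 shows that duration matters even for an exact denoiser. On two bits and a four-step grid, $H=2$ beats both $H=1$ and the context-free *Native* sampler, while $H=\infty$ is worst.

The gain over Native in that example is below $0.001$, and the comparison fixes the grid and the selector. Their comparison with adaptive top-$p$ sampling is also limited. It separates trajectory laws but allows the terminal laws to agree (their Section 4.1 and Appendix C.4). Could a better grid, selector or truncation rule always make the horizon unimportant?

We show that it cannot. All results concern exact heads and the policies of Section 2.

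**Separation (Section 3).** For each $k$, we give a law with a polynomial-size vocabulary on which horizon $k$ needs $2k+3$ calls. Every policy with a shorter or infinite horizon needs $\Omega(L)$ calls. Taking $k=2$ drives the error of $H=2$ to zero and the errors of the three competitors above to one. Taking $H=0$ separates the terminal law of COMMITTED from that of every adaptive top-$p$ rule with $o(L)$ calls.

**Limits (Section 4).** Native's known convergence rate makes this gap optimal up to logarithms. We also show that a longer finite horizon can always imitate a shorter one. Together with variants of the construction, this classifies the sets of horizons that allow a bounded number of calls.

## 2 Persistent Context as a Class of Policies

### 2.1 The uniform reverse interface

Let $q_0$ be a law on $\mathcal S^L$, where $|\mathcal S|=V\ge2$, and let $\nu$ be uniform on $\mathcal S$. We index time by the signal level $\rho$, which is $1-\alpha$ in the notation of Anonymous (2026). The channel is $\ell_\rho(z\mid a)=\rho\mathbf 1\{z=a\}+(1-\rho)/V$. For $\rho<1$, the exact leave-one-out (LOO) head is

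$$h^i_\rho(a\mid u)\propto\sum_{x:\,x^i=a}q_0(x)\prod_{i'\ne i}\ell_\rho(u^{i'}\mid x^{i'}).$$

A reverse step from $\rho$ to $\rho'>\rho$, with proposal $\pi$ and current token $z$, uses the plug-in kernel $\mathsf K[\pi](\cdot\mid z)$. It is determined by

$$\mathsf K[\pi](W\mid z)=\Big(1-\frac{\rho}{\rho'}\Big)\frac{\rho'\pi(W)+(1-\rho')\nu(W)}{\rho V\pi(z)+1-\rho},\qquad z\notin W\subset\mathcal S. \tag{1}$$

With the exact LOO proposal, this is the exact coordinate reverse conditional (Gourevitch et al., 2026; Anonymous, 2026, Appendix A.1). For every proposal, (1) gives

$$\mathsf K[\pi](\mathcal S\setminus\{z\}\mid z)\le\frac{\rho'-\rho}{\rho'(1-\rho)}. \tag{2}$$

The top-$p$ proposal $\mathsf T_pg$ conditions $g$ on its *nucleus*, a nonempty initial segment of the tokens in decreasing order of $g$ (Holtzman et al., 2020).

### 2.2 Policies with a given horizon

Fix $H\in\{0,1,2,\dots,\infty\}$. An *$N$-call policy with horizon $H$* starts from a uniform state $x_0$ at $\rho_0=0$. At call $j=0,\dots,N-1$, the visible input $u_j$ is $x_j$ with the active labels inserted. The model returns $g^i=h^i_{\rho_j}(\cdot\mid u_j)$. The policy then chooses:

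1. the next level $\rho_{j+1}>\rho_j$, which equals $1$ exactly when $j=N-1$;
2. a threshold $p_i\in(0,1]$ for every position;
3. a set of positions never selected before, and for each a label, either $\arg\max_a g^i(a)$ or $\arg\max_a g^i(a)\ell_{\rho_j}(x_j^i\mid a)$.

These choices may depend on $q_0$, the whole history and shared randomness. Given the choices, the tokens $x_{j+1}^i\sim\mathsf K[\mathsf T_{p_i}g^i](\cdot\mid x_j^i)$ are independent. A label chosen at call $j$ is visible at calls $j+1,\dots,j+H$. The output is $x_N$.

Let $e_H(N)$ be the infimum of $d_{\rm TV}(q_0,\mathrm{law}(x_N))$ over these policies. Horizon $0$ gives adaptive top-$p$ sampling on an adaptive grid. It includes low-temperature sampling, by Theorem 2 of Anonymous (2026).

Our upper bound needs only the *confidence selector*. At each call it selects the $\lceil L/N\rceil$ unselected positions with largest $\max_a g^i(a)$ and stores their raw argmax labels. This is Algorithm 1 of Anonymous (2026) with no warmup, spacing radius zero, deficit budget $D_{\max}=L$ and no disagreement release.

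## 3 How Much the Horizon Can Matter

### 3.1 A separation at every horizon

**Theorem 1 (Horizon hierarchy).** *Fix $k\ge1$ and put $m=2k+3$. There are constants $c,C>0$, depending only on $k$, with the following property. For every multiple $L$ of $m$ and every $\varepsilon\in(0,1)$, there are a vocabulary of size $V\le C(L/\varepsilon)^3$ and a full-support law $q_0$ on $\mathcal S^L$ such that, with the exact LOO head:*

*(i) On the $m$-call grid (4) below, the confidence selector with horizon $k$ and no truncation has total-variation error at most $\varepsilon$.*

*(ii) For every $H\in\{0,\dots,k-1\}\cup\{\infty\}$ and every $N$,*
$$e_H(N)\ge1-\varepsilon-2e^{-cL/N}.$$

*(iii) With the grid and selector of (i) and no truncation, every horizon $H\ne k$ has error at least $1-\varepsilon-2e^{-cL}$.*

For $\varepsilon\le1/4$, the horizons in (ii) need $\Omega(L)$ calls to reach error $1/2$. For $\varepsilon=1/L$, the error in (i) tends to zero, and the errors in (ii) tend to one whenever $N=o(L)$. Appendices A and B give the proof.

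**Mechanism.** The law consists of independent blocks. In each block, a hidden sign decides which of two positions holds a token from a set $S$. While the sign is undecided, a parallel step may put such tokens at both positions. These tokens always rank near the top of the head, so truncation cannot reliably remove the error.

The other positions form a lock, whose keys must be stored one after another. When all $k$ keys are visible, the argmax at a *switch* position becomes a fair coin read from the noise. Storing this coin decides the hidden sign, but only after the last key has disappeared. A short horizon cannot show all keys together, and an infinite horizon cannot remove them.

### 3.2 The data law

Write $L=mM$. Take an integer $n\ge24mL$ and put $\eta=1/n$. The vocabulary is the disjoint union

$$\mathcal S=\{0,+,-\}\cup S\cup T\cup J,\qquad |S|=n,\quad |T|=n^2,\quad |J|=2n^3.$$

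Thus $V\le3n^3$ and $\nu(J^c)\le\eta$. Put $U=\{0\}\cup S$.

We call $+$ and $-$ the *signed* tokens and identify them with $\pm1$. Let $\varphi(\pm)=\pm1$, with $\varphi=0$ on all other tokens. Let $s$ equal $+1$ on half of $J$, $-1$ on the other half, and $0$ outside $J$.

Define a law $\mu$ by $\mu(+)=\mu(-)=\eta$ and $\mu(0)=\eta+\eta^4$, with the remaining mass spread uniformly over the other tokens. Each of those tokens has mass at most $1/V$. Define two more laws by spreading the following masses uniformly within each class.

| | $\{0\}$ | $S$ | $T$ | $J\cup\{+,-\}$ |
|---|---|---|---|---|
| $\gamma_{\rm on}$ | $4\eta$ | $1-6\eta$ | $\eta$ | $\eta$ |
| $\gamma_{\rm off}$ | $4\eta$ | $\eta$ | $1-6\eta$ | $\eta$ |

The law $q_0$ is a product of $M$ identical blocks. A block has two *pair* positions $A_1,A_2$ and $2k+1$ *controls*:

- the keys $P_1,\dots,P_k$ and the switch $P_{k+1}$, each with base law $\mu$;
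- the seed $R_1$ and the fillers $R_2,\dots,R_k$, each with base law $\nu$.

Write $\varphi_r=\varphi(x^{P_r})$. The controls have density

$$D=1+\eta\sum_{r=1}^k\varphi_1\cdots\varphi_r+\eta\,\varphi_1\cdots\varphi_{k+1}\,s(x^{R_1}) \tag{3}$$

with respect to the product of their base laws. This is a probability density, because $\varphi$ is centered under $\mu$ and $|D-1|\le(k+1)\eta\le1/10$.

Given the controls, draw a hidden sign $\sigma$. On the event

$$F=\{\varphi_{k+1}\ne0,\ \varphi_k=0\},$$

set $\sigma=\varphi_{k+1}$. Outside $F$, toss a fair coin. Finally, draw $(A_1,A_2)$ from $\gamma_{\rm on}\otimes\gamma_{\rm off}$ if $\sigma=+1$, and from $\gamma_{\rm off}\otimes\gamma_{\rm on}$ otherwise. The resulting law has full support.

The fast sampler uses the grid

$$\rho_0=0,\qquad \rho_j=\eta+(j-1)\eta^2\quad(1\le j\le m-1),\qquad\rho_m=1. \tag{4}$$

## 4 How Far the Separation Can Go

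### 4.1 No horizon needs many more than linearly many calls

A policy may select nothing, so $e_H(N)\le e_0(N)$. The following bound therefore applies to every horizon. It is a worst-case form of the guarantee of Dmitriev et al. (2026b). Appendix C includes a short proof for the present endpoints.

**Proposition 2 (Native convergence).** *For every $q_0$ and $\varepsilon\in(0,1)$, Native with the exact LOO head has error at most $\varepsilon$ on a deterministic grid with at most $3+4\varepsilon^{-2}L\log V\log(8L/\varepsilon)$ calls.*

For polynomial $V$ and fixed accuracy, this is $O(L\log^2L)$. The constant-versus-linear gap in Theorem 1 is thus optimal up to a factor $O(\log^2 L)$.

### 4.2 Longer finite horizons imitate shorter ones

Theorem 1(ii) omits finite horizons above $k$. This omission is necessary, because nearly idle calls can be inserted to let labels age.

**Proposition 3 (Time dilation).** *For every $q_0$, every $N$ and $1\le H\le H'<\infty$,*
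$$e_{H'}\big(\lfloor(N-1)H'/H\rfloor+1\big)\le e_H(N).$$

Consider a sequence of data laws whose lengths and vocabularies may grow. Call $H$ *efficient* if $e_H(N)\to0$ along the sequence for some fixed $N$.

**Corollary 4 (Classification).** *The set of efficient horizons has one of the forms*

$$\varnothing,\qquad\{H:k\le H<\infty\}\ \ (k\ge1),\qquad\{H:k\le H\le\infty\}\ \ (k\ge0).$$

*Every such set occurs for a sequence with $L\to\infty$ and $V$ polynomial in $L$, in which each inefficient horizon needs $\Omega(L)$ calls to reach error $1/2$.*

On a fixed grid, a single horizon can be the only good one, by Theorem 1(iii). Once the grid is free, the only obstructions are that labels last too briefly or that they never expire.

## 5 Related Work

**Persistent context and truncation.** The sampler and the question come from Anonymous (2026), whose Proposition 4 and Theorem 2 are the closest results. Their example stores one label on a binary vocabulary. Ours uses repeated selection and a large vocabulary. Amin et al. (2026) show that sharpening can exactly repair a two-token masked sampler. On our laws, no adaptive low-temperature or top-$p$ rule repairs the uniform sampler in $o(L)$ calls. Webb et al. (2026) give stepwise obstructions for confidence-based samplers, but do not derive a terminal gap in the uniform-state case.

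**Step complexity.** Dmitriev et al. (2026b) and Chen and Wang (2026) bound the cost of uniform diffusion by dual total correlation. Dmitriev et al. (2026a) prove a linear lower bound specific to $\tau$-leaping. Counting simultaneous updates of dependent tokens is an established lower-bound method for masked diffusion (Feng et al., 2025; Liang et al., 2026), and we borrow it. Here the errors must also survive revision, adaptive truncation and modified model inputs.

**Erasure as a resource.** Jiang et al. (2025) show that revision helps diffusion language models with circuit-limited predictors. The preprint *Revision Provably Reduces Sequential Computation* (2026) gives round lower bounds of order $\log L/\log\log L$ without revision. In our setting the head is exact and the state is always revisable; only the lifetime of an input label varies. The lock borrows the ideas of pebble games (Paterson and Hewitt, 1970) and of clearing workspace before reading a result (Bennett, 1973).

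## 6 Discussion and Conclusion

With an exact head and a polynomial-size vocabulary, the horizon can decide whether sampling takes constantly or linearly many calls. The useful labels need not be correct predictions. Our fast sampler relies on the labels $+$ and $-$, yet with high probability neither token appears in its output. The cache serves as temporary workspace.

The construction is a worst case. It uses a tailored grid, low-confidence labels and small argmax margins, so it does not predict the behavior of a trained model. The lower bound does not cover reselection of a position, early release at $H=\infty$, or additional re-noising as in $\Psi$-samplers (Deschenaux et al., 2026). We do not know whether a polynomial hierarchy holds for a fixed vocabulary or a small deficit budget.

## A Heads and Updates on the Constructed Law

Constants in $O(\cdot)$ depend only on $k$. Since blocks are independent under $q_0$, a head depends only on the visible tokens of its own block.

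### A.1 The exact head

Call a visible block $u$ *quiet* if both of its pair tokens lie in $\{0\}\cup J$.

**Lemma 5.** *Let $0\le\rho<1$.*

*(a) For every input, a pair head $g$ has unique maximizer $0$, with $g(0)=4\eta$. It ranks $U$ strictly above $U^c$. Moreover, $g\ge1/V$ on $U$ and $g\le1/(4V)$ on $J$.*

*For a quiet block, the following also hold.*

*(b) Each control head has density $1+O(\eta)$, lying in $[9/11,11/9]$, with respect to its base law. If one of $P_1,\dots,P_{r-1}$ shows an unsigned token, the head at $P_r$ equals $\mu$.*

*(c) Suppose $\rho\ge\eta$, the positions $P_1,\dots,P_{r-1}$ show $+$, the positions $P_r,\dots,P_{k+1}$ show unsigned tokens, and $u^{R_1}\in J$. Then the head at $P_r$ has maximum greater than $\eta+\eta^4$. Its maximizer is $+$ if $r\le k$, and $s(u^{R_1})$ if $r=k+1$.*

*(d) If the switch shows an unsigned token or $P_k$ shows a signed token, both pair heads satisfy $g(U)\ge1/4$.*

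*(e) Suppose $\rho\ge\eta$, the switch shows a signed token $\tau$, and $P_k$ shows an unsigned token. Then each pair head is within $4\eta$ in total variation of that position's law given $\sigma=\tau$.*

*Proof.* (a) Given $\sigma$, a pair token is independent of all other positions. Its head is therefore a mixture of $\gamma_{\rm on}$ and $\gamma_{\rm off}$. In any such mixture, token $0$ has mass $4\eta$ and each token of $S$ has mass in $[\eta^2,\eta]$. Each token of $T$ has mass below $\eta^2$. Every other token has mass at most $\eta/(2n^3)\le1/(4V)$.

For the remaining parts, note that $\gamma_{\rm on}$ and $\gamma_{\rm off}$ agree on $\{0\}\cup J$. The likelihood of a quiet pair token does not depend on $\sigma$, so it cancels from every posterior.

Let $\bar{\mathbb P}$ be the product posterior of the controls that would result if $D$ were $1$. The true posterior is proportional to $D\,\bar{\mathbb P}$, and hence is at most $\frac{11}9\bar{\mathbb P}$. Under $\bar{\mathbb P}$, each control is a mixture of its base law and the point mass at its visible token. At $P_r$ with a signed visible token, the point mass has weight

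$$w=\frac{\rho\eta}{\rho\eta+(1-\rho)/V},\qquad\text{and}\quad 1-w\le\eta/2\ \text{ if }\rho\ge\eta.$$

Hence $\bar\varphi_r:=\bar{\mathbb E}\varphi_r=w\,\varphi(u^{P_r})$. If $P_r$ shows an unsigned token, then $\bar{\mathbb P}(\varphi_r\ne0)\le2\eta$. At the seed, $\bar{\mathbb E}s=\rho\,s(u^{R_1})$.

(b) A control head is proportional to its base law times the $\bar{\mathbb P}$-average of $D$ over the other controls. This gives the density bounds. Since (3) is multilinear, the head at $P_r$ is

$$\mu(a)\{1+(d_1/d_0)\varphi(a)\},\qquad d_0\in[0.9,1.1],$$

where $d_1$ contains the factor $\bar\varphi_1\cdots\bar\varphi_{r-1}$. This factor vanishes if an earlier key shows an unsigned token.

(c) For $r\le k$, we have $\bar\varphi_{r+1}=0$, so $d_1=\eta w^{r-1}$. For $r=k+1$, we have $d_1=\eta w^k\rho\,s(u^{R_1})$. As $w^k\ge0.9$, both cases give $|d_1/d_0|\ge\eta^2/2>\eta^3$. The signed token matching $d_1$ therefore has mass greater than $\eta+\eta^4$, which is the mass of $0$.

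(d) If the switch shows an unsigned token, then $\bar{\mathbb P}(F)\le2\eta$. Otherwise both $P_k$ and the switch show signed tokens. They then have the same $\bar{\mathbb P}$-probability $y$ of being signed, so $\bar{\mathbb P}(F)=y(1-y)\le1/4$.

In both cases, $F$ has true posterior probability at most $11/36<1/3$. Each value of $\sigma$ thus has posterior probability at least $1/3$. Hence $g(U)\ge\gamma_{\rm on}(U)/3=(1-2\eta)/3\ge1/4$.

(e) The event $\{\varphi_{k+1}=\tau,\ \varphi_k=0\}$ forces $\sigma=\tau$. Its complement has posterior probability at most $\frac{11}9(\eta/2+2\eta)\le4\eta$. ∎

### A.2 What truncation cannot prevent

**Lemma 6.** *Consider a step from $\rho$ to $\rho'=\rho+\Delta$.*

*(a) If $\rho\le1/2$ and $z\in J$, every proposal satisfies $\mathsf K[\pi](J^c\mid z)\le2(\Delta+\eta)$.*

*Now let $\pi=\mathsf T_pg$, where $g$ is a pair head and $p$ is arbitrary.*

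*(b) If $z\in U$, then $\mathsf K[\pi](U\mid z)\ge\rho/\rho'$.*

*(c) If $z\in J$ and $g(U)\ge1/4$, then $\mathsf K[\pi](U\mid z)\ge\Delta/4$.*

*Proof.* Part (a) follows from (1), using $(1-\rho/\rho')\rho'=\Delta$ and $\nu(J^c)\le\eta$. For the other parts, Lemma 5(a) shows that the nucleus either contains $U$ or is contained in $U$.

(b) Apply (1) with $W=U^c$. It suffices to show that the last fraction is at most one. If $z$ is in the nucleus, then $\pi(z)\ge g(z)\ge1/V$, so the denominator is at least one. Otherwise the nucleus lies in $U$, so $\pi(U^c)=0$ and the fraction is at most $(1-\rho')/(1-\rho)$.

(c) We have $\pi(U)\ge g(U)\ge1/4$. Also, either $\pi(z)=0$ or $\pi(z)\le g(z)/g(U)\le1/V$. The denominator in (1) is therefore at most one, and $\mathsf K[\pi](U\mid z)\ge\Delta\,\pi(U)$. ∎

## B Proof of Theorem 1

Call a block *collided* if both pair tokens of its state lie in $U$. Under the data law, one pair token is drawn from $\gamma_{\rm off}$, so

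$$q_0(\text{some block is collided})\le5M\eta\le L\eta. \tag{5}$$

We prove the bounds with $O(L\eta)$ in place of $\varepsilon$. Choosing $n=\lceil C'L/\varepsilon\rceil$, for a large enough $C'=C'(k)\ge24m$, then gives the theorem. Throughout, put

$$\theta=\frac1{16m},\qquad c=\frac{\theta^4}{128m^2}.$$

### B.1 Horizon $k$ samples the law

Run the confidence selector on grid (4), with any $H\ge k$ for now. It selects $M$ positions per call. Let

$$E=\{x_0\in J^L,\ x_1\in J^L,\ x_1=x_2=\dots=x_{m-1}\}.$$

The bound $\nu(J^c)\le\eta$, Lemma 6(a) and (2) give

$$\mathbb P(E^c)\le L\{\eta+4\eta+2(m-2)\eta\}\le3mL\eta.$$

At $\rho_0=0$, every head is a data marginal. The seed marginal is $\nu$, because each nonconstant term of (3) contains the centered factor $\varphi_1$. By (1), the seed tokens of $x_1$ are therefore independent and uniform. For block $b$, let $\tau_b=s(x_1^{R_1})$ if this is nonzero, and let $\tau_b$ be a fresh fair sign otherwise. The $\tau_b$ are independent fair signs.

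**The selections.** On $E$, every block is quiet at every call, since pair labels equal $0$. The selector proceeds as follows.

- Calls $0$ and $1$ select the $2M$ pair positions. Their confidence is $4\eta$, while every control has confidence below $2\eta$.
- For $r=1,\dots,k+1$, call $r+1$ selects $P_r$ in every block. The label is $+$ if $r\le k$, and $\tau_b$ if $r=k+1$.
- The remaining $k$ calls select the seeds and fillers.

The second item follows by induction on $r$. At call $r+1$, the labels of $P_1,\dots,P_{r-1}$ have age at most $k$ and are visible. All unselected positions show tokens in $J$. By Lemma 5(c), $P_r$ has the stated label and confidence above $\eta+\eta^4$. By Lemma 5(b), the later $P$ positions have confidence exactly $\eta+\eta^4$, and the $R$ positions have confidence at most $2/V$.

At the last call, $j=2k+2$, the switch label has age $k$ and the label of $P_k$ has age $k+1$. Thus, on $E$,

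$$\text{the switch shows }\tau_b,\quad\text{and }P_k\text{ shows a signed token if and only if }H>k. \tag{6}$$

**The last step.** Now take $H=k$. Let $\Pi_\tau$ be the product law on a block that gives the controls their base laws and the pair its law given $\sigma=\tau$. By (6) and Lemma 5(b,e), every head in block $b$ is within $O(\eta)$ of the corresponding factor of $\Pi_{\tau_b}$.

At $\rho'=1$, the kernel $\mathsf K[g](\cdot\mid z)$ is a mixture of $g$ and $\delta_z$. The weight of $\delta_z$ is

$$\frac{\rho g(z)}{\rho g(z)+(1-\rho)/V}\le8\eta,$$

because $\rho\le2\eta$ and $g(z)\le2/V$ for $z\in J$. Given any history in $E$, the output law is therefore within $O(L\eta)$ of $\bigotimes_b\Pi_{\tau_b}$.

Averaging over histories, and using the bound on $\mathbb P(E^c)$, shows that the output law is within $O(L\eta)$ of $\Pi^{\otimes M}$. Here $\Pi=(\Pi_++\Pi_-)/2$.

Finally, one data block is within $O(\eta)$ of $\Pi$. Replacing $D$ by $1$ costs $O(\eta)$. After that replacement, ignoring the event $F$ costs at most $2\eta$. This proves (i). ∎

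### B.2 Shorter and infinite horizons fail

Fix any policy with $H<k$ or $H=\infty$. We may assume $N\le L$, since otherwise the claimed bound is negative. Call a block *blank at time $j$* if all its state tokens lie in $J$ at each of the times $0,\dots,j$.

**Lemma 7.** *If a block is blank at time $j$, both of its pair heads at call $j$ satisfy $g(U)\ge1/4$.*

*Proof.* Reweighting increases only the relative weight of the current token. Every label stored in this block so far is therefore either a maximizer of its head or a token in $J$. By Lemma 5(a), the block is quiet at every call up to $j$. Any signed token it shows is a label.

The unique maximizer of $\mu$ is $0$. By Lemma 5(b), $P_r$ can receive a signed label only at a call where $P_1,\dots,P_{r-1}$ all show signed labels.

Suppose the switch shows a signed token at call $j$. Then every $P_r$ has received a signed label, at a unique call $j_r$, and

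$$j_1<j_2<\dots<j_{k+1}<j.$$

The label of $P_1$ was visible at call $j_{k+1}\ge j_1+k$, so $H\ge k$. Hence $H=\infty$, and $P_k$ still shows its signed label at call $j$.

In every case, the hypothesis of Lemma 5(d) holds. ∎

Let $B_j$ and $\Gamma_j$ count the blank and collided blocks at time $j$, and put $\Delta_j=\rho_{j+1}-\rho_j$. Let $\mathcal G_j$ contain the history and the policy's choices at call $j$. Given $\mathcal G_j$, all next tokens are independent.

**Many blocks stay blank.** Let $Y$ count the blocks that are not blank at time $0$, together with those that stop being blank in a step with $\rho_{j+1}\le\theta$. By Lemma 6(a), the conditional probabilities of these losses sum, along every history, to at most

$$Mm\{2\theta+(2N+1)\eta\}\le M/4.$$

Here we used $N\le L$ and $n\ge24mL$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^\xi\le e^{(e-1)p}$. Successive conditioning thus gives $\mathbb Ee^Y\le e^{(e-1)M/4}$, and so

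$$\mathbb P(Y\ge M/2)\le e^{-(3-e)M/4}\le e^{-M/15}. \tag{7}$$

If $Y<M/2$, then $B_j\ge M/2$ whenever $\rho_j\le\theta$.

**Some collision survives.** Define

$$Z_j=(1-\rho_j^2)^{\Gamma_j},\qquad\text{with }0^0=1.$$

Then $Z_0=1$ and $Z_N=\mathbf 1\{\Gamma_N=0\}$. Let $\kappa_b$ be the probability, given $\mathcal G_j$, that block $b$ is collided at time $j+1$. Conditional independence gives

$$\mathbb E[Z_{j+1}\mid\mathcal G_j]=\prod_b(1-\rho_{j+1}^2\kappa_b).$$

For a collided block, Lemma 6(b) gives $\kappa_b\ge(\rho_j/\rho_{j+1})^2$, so its factor is at most $1-\rho_j^2$. For a blank block, Lemmas 7 and 6(c) give $\kappa_b\ge\Delta_j^2/16$. Every other factor is at most one. Therefore

$$\mathbb E[Z_{j+1}\mid\mathcal G_j]\le Z_j\exp\{-B_j\Delta_j^2\rho_{j+1}^2/16\}.$$

The exponent is $\mathcal G_j$-measurable, so iteration yields

$$\mathbb E\big[\mathbf 1\{\Gamma_N=0\}e^G\big]\le1,\qquad G=\frac1{16}\sum_{j<N}B_j\Delta_j^2\rho_{j+1}^2. \tag{8}$$

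**No grid makes $G$ small.** On every realized grid,

$$\sum_{j:\rho_j\le\theta}\Delta_j\rho_{j+1}\ge\sum_{j:\rho_j\le\theta}\frac{\rho_{j+1}^2-\rho_j^2}2\ge\frac{\theta^2}2.$$

On $\{Y<M/2\}$, Cauchy–Schwarz then gives $G\ge M\theta^4/(128N)$. Combining (7) and (8),

$$\mathbb P(\Gamma_N=0)\le e^{-M/15}+e^{-M\theta^4/(128N)}\le2e^{-cL/(Nm)\cdot m}=2e^{-cL/N}.$$

More precisely, both exponents are at least $cmL/N$, so $\mathbb P(\Gamma_N=0)\le2e^{-cmL/N}$. With (5), this gives

$$e_H(N)\ge1-L\eta-2e^{-cmL/N}, \tag{9}$$

which proves (ii). ∎

### B.3 The same grid has only one good horizon

For $H<k$, apply (9) with $N=m$.

For $H>k$, statement (6) shows that on $E$ every $P_k$ shows a signed token at the last call. That step has $\Delta\ge1/2$. By Lemmas 5(d) and 6(c), the blocks then become collided independently, each with conditional probability at least $1/64$. Using (5), the error is at least

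$$1-3mL\eta-e^{-M/64}-L\eta.$$

Since $M/64\ge cL$, this proves (iii). ∎

## C Limits of the Separation

### C.1 Proof of Proposition 2

Put $\beta=\varepsilon/(8L)$ and $\delta=\varepsilon^2/(2L\log V)$. Take $\rho_1=\beta$ and $\rho_{N-1}=1-\beta$. Between them, space the values $\log\{\rho/(1-\rho)\}$ by at most $\delta$. This needs $N\le3+2\delta^{-1}\log(1/\beta)$ calls, as claimed.

Consider an interior step from $\rho$ to $\rho'$. In the exact Markov noising process, let $Z$ be the clean sequence, $Y$ the state at $\rho'$, and $X$ the state at $\rho$. Write $\mathrm{Ent}$ for entropy and $I$ for mutual information. The expected KL divergence from the exact reverse step to Native's step is

$$\sum_i\mathrm{Ent}(Y^i\mid X)-\mathrm{Ent}(Y\mid X)\le\sum_iI(Y^i;Y^{-i}\mid X).$$

Given $(Z^i,X)$, the token $Y^i$ is independent of $Y^{-i}$ and has law $\mathsf K[\delta_{Z^i}](\cdot\mid X^i)$. The right side of (2) is one minus the ratio of the odds at $\rho$ and $\rho'$, so it is at most $\delta$.

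We can therefore generate $Y^i$ using an independent coin. With probability $1-\delta$, set $Y^i=X^i$. Otherwise, draw $Y^i$ from a law determined by $(Z^i,X^i)$. Revealing the coin and applying data processing gives

$$\begin{aligned}
I(Y^i;Y^{-i}\mid X)&\le\delta I(Z^i;Y^{-i}\mid X)\\
&\le\delta I(Z^i;Y^{-i}\mid X^{-i})\\
&=\delta\{I(Z^i;Y^{-i})-I(Z^i;X^{-i})\}.
\end{aligned}$$

The second line holds because $X^i$ is independent of $(X^{-i},Y^{-i})$ given $Z^i$. The third holds because $X^{-i}$ is obtained by noising $Y^{-i}$.

The sum over interior steps telescopes to at most $\delta L\log V$. By the chain rule and Pinsker's inequality, these steps contribute at most $\varepsilon/2$ in total variation.

At level $\beta$, Native's law and the exact law are both within $L\beta$ of uniform. Started from the exact law at $1-\beta$, Native's last step changes each token with probability at most $\beta$. That exact law is itself within $L\beta$ of $q_0$. The two end steps thus contribute at most $4L\beta=\varepsilon/2$. ∎

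### C.2 Proof of Proposition 3

Given a policy with horizon $H$, perform its call $j$ at index $f(j)=\lfloor jH'/H\rfloor$. The map $f$ is strictly increasing and satisfies $f(j+H)=f(j)+H'$. Hence

$$0<f(j')-f(j)\le H'\iff0<j'-j\le H.$$

The original calls therefore see the intended labels.

If there are extra calls between $f(j)$ and $f(j+1)$, stop the original step at $\rho_{j+1}-\delta$. Let the extra calls select nothing and cover the remaining interval. Here $0<\rho_{j+1}<1$. As $\delta\to0$, the shortened kernel converges to the original kernel by (1). By (2), the extra calls change the state with probability tending to zero.

The policy may choose $\delta$ after its other choices. For any $\zeta>0$, it can thus reproduce each original transition to within $\zeta/N$ in total variation. A stepwise coupling makes the outputs agree with probability at least $1-\zeta$. The new policy has $f(N-1)+1$ calls, and $\zeta$ was arbitrary. ∎

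### C.3 Proof of Corollary 4

If $0$ is efficient, every horizon is efficient, because a policy may select nothing. If $\infty$ is efficient with $N$ calls, so is the finite horizon $N$. By Proposition 3, the efficient positive finite horizons are closed upward. These three facts leave only the listed forms.

Product laws make every horizon efficient, since one Native call samples them exactly. For the other sets, use the construction with $\varepsilon=1/L$ and vary the event $F$.

- **$F=\{\varphi_{k+1}\ne0,\ \varphi_k=0\}$.** Theorem 1 and Proposition 3 give the set $\{k\le H<\infty\}$.
- **$F=\{\varphi_{k+1}\ne0\}$.** The conclusion of Lemma 5(e) now holds whatever $P_k$ shows. Appendix B.1 therefore applies to every $H\ge k$, including $\infty$. The conclusion of Lemma 5(d) still holds when the switch shows an unsigned token. Lemma 7 and Appendix B.2 therefore apply to every $H<k$. This gives $\{k\le H\le\infty\}$.
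- **$F=\varnothing$.** The conclusion of Lemma 5(d) holds in every quiet block. Lemma 7 and Appendix B.2 therefore apply to every horizon. This gives the empty set.

In each case, (9) gives the linear lower bound for the inefficient horizons. ∎
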